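# Plug-in estimation for convolutions of any order: a square-root law for sampling with and without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a sum of $m$ i.i.d. vectors of $\mathbb R^d$ can be estimated from $n\ge m$ observations by summing $m$ of them drawn with replacement (the plug-in convolution) or without replacement (the estimator of Frees). We prove that, for every data set and every polyhedron with $s$ faces, the square roots of the two probabilities of falling outside it differ by at most $C\sqrt s\,m/n$, where $C$ is absolute. It follows that the plug-in attains the minimax rate $1\wedge\sqrt{dm/n}$ for the distribution function of the sum, over all laws. For the largest coordinate of the sum, it is uniformly consistent if and only if $m\min(m,\sqrt d)=o(n)$. The same inequality shows that the best constant in Zaitsev's multivariate compound Poisson approximation has order $\sqrt d$.

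*AMS Subject Classifications:* 62G05, 62G09, 60E15.

*Keywords.* Convolution. Minimax rate. $m$ out of $n$ bootstrap. Compound Poisson approximation. Hypercontractivity.

## 1 Introduction

### 1.1 Problem statement and motivations

An insurer has recorded $n$ claims and needs the law of the total of the next $m$. Each claim may affect $d$ lines of business, and the event that matters is that at least one of several capital limits is exceeded. Formally, $X_1,\dots,X_n$ are i.i.d. with unknown law $F$ on $\mathbb R^d$, and the target is the $m$-fold convolution $G=F^{\star m}$.

Frees (1994) averages over all sums of $m$ distinct observations. Saavedra and Cao (2000) and Chesneau, Comte and Navarro (2013) use smoothed versions of $F_n^{\star m}$, where $F_n$ is the empirical measure. This plug-in is simple, since its Fourier transform is the $m$-th power of the empirical characteristic function. However, it uses the same observation several times within one sum.

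These works keep $m$ fixed, and the constants of Chesneau, Comte and Navarro grow exponentially with $m$ (see their Lemma 5.2). In applications $m$ is large and the claims may be heavy-tailed. Once $m\gg\sqrt n$, almost every sum formed by the plug-in contains a repeated observation. We determine how much these repetitions cost, without any assumption on $F$.

### 1.2 Previous work

The two estimators correspond to subsampling (Politis and Romano, 1994) and to the $m$ out of $n$ bootstrap (Bickel, Götze and van Zwet, 1997). The birthday bound puts them within $m^2/(2n)$ in total variation. For data taking only $c$ distinct values, Stam (1978) gives the order $\sqrt c\,m/n$. See also Diaconis and Freedman (1980) and Han and Niles-Weed (2026). Limit theorems for bootstrapped real sums with $m=o(n)$ are given by del Barrio, Janssen and Matrán (2009). High-dimensional bootstrap bounds such as those of Chernozhukov, Chetverikov and Kato (2017) rest on moment conditions and Gaussian approximation.

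The closest distribution-free results concern compound Poisson approximation. Consider a sum of independent terms, each nonzero with probability at most $p$. Le Cam (1965) bounded its Kolmogorov distance to the accompanying compound Poisson law by $Cp^{1/3}$, and Zaitsev (1983) obtained $Cp$. The bound $c(d)p$ in $\mathbb R^d$ is due to Zaitsev (1989), and the bound $c(s)p$ on polyhedra with $s$ faces to Götze and Zaitsev (2018, 2021). These results use Arak's method of triangular functions and leave $c(\cdot)$ unspecified.

### 1.3 Contributions and relation to prior work

Our main result, Theorem 3.1, compares sums drawn with and without replacement from arbitrary populations. Its dependence on the number of faces is optimal, and the error it allows decreases in the tails. It yields the order of the worst-case risk of the plug-in for all $m\le n$ and all $d$. It also yields $c(s)\asymp\sqrt s$ above, with a proof that uses no characteristic function. To our knowledge these statements are new. The risk bounds for the estimator of Frees, in contrast, follow from a classical argument of Hoeffding (1963).

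We also show that the square root can fail for curved boundaries, and we compare the two Gaussian kernel density estimators in $\mathbb L_1$.

Several ideas come from the communication complexity of set disjointness.

- Lemma 5.1 is an entropy inequality in the spirit of Razborov (1992), Braverman and Moitra (2013) and Shahaf, Ordentlich and Segev (2020).
- Dinur (2020) used repeated halving to compare the two sampling schemes for algorithms with bounded memory.
- A square root appears in the cost of Boolean disjointness under product measures (Babai, Frankl and Simon, 1986; Bottesch, Gavinsky and Klauck, 2015).
- The noisy one-bit step in Lemma 5.4 is modelled on Braverman et al. (2013).

### 1.4 Paper organization

The estimators are defined in Section 2 and studied in Section 3. Section 4 gives two applications. All proofs are in Section 5.

## 2 Estimation procedure

### 2.1 Notations

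We write $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The canonical basis of $\mathbb R^d$ is $e_1,\dots,e_d$. A *polyhedron with $s$ faces* is an intersection of $s$ half-spaces, each open or closed. For a signed measure $H$ on $\mathbb R^d$, put
$$\|H\|_{K}=\sup_{t\in\mathbb R^d}|H\{x:x_j\le t_j\text{ for all }j\}|,\qquad \|H\|_{\max}=\sup_{t\in\mathbb R}|H\{x:\max_jx_j\le t\}|.$$

### 2.2 Estimators

For $1\le m\le n$, the plug-in estimator and the estimator of Frees are
$$\hat G=F_n^{\star m}=\frac1{n^m}\sum_{i_1,\dots,i_m}\delta_{X_{i_1}+\dots+X_{i_m}},\qquad \tilde G=\binom nm^{-1}\sum_{i_1<\dots<i_m}\delta_{X_{i_1}+\dots+X_{i_m}}.$$
Let $\varphi_h$ be the density of $\mathcal N(0,h^2\mathrm{Id})$. The associated density estimators are $\hat g_h=\hat G\star\varphi_h$ and $\tilde g_h=\tilde G\star\varphi_h$. The first is the $m$-fold convolution of the Gaussian kernel estimator with bandwidth $h/\sqrt m$.

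### 2.3 Several populations

We work in a setting that also covers heterogeneous portfolios. For $j=1,\dots,J$, let $1\le m_j\le n_j$ and let $Q_{j,1},\dots,Q_{j,n_j}$ be probability measures on $\mathbb R^d$. Independently for each $j$, draw $m_j$ labels uniformly from $\{1,\dots,n_j\}$. Given the labels, each draw of label $i$ in population $j$ produces an independent vector with law $Q_{j,i}$.

Let $V$ be the law of the sum of all these vectors when labels are drawn with replacement, and $U$ its law when they are drawn without replacement. Set
$$\rho=\max_j m_j/n_j.$$
For $J=1$ and $Q_{1,i}=\delta_{X_i}$, we have $V=\hat G$, $U=\tilde G$ and $\rho=m/n$.

## 3 Results

### 3.1 Comparison of the two sampling schemes

**Theorem 3.1** *In the setting of Section 2.3, every polyhedron $A$ with $s$ faces satisfies*
$$\Big|\sqrt{V(A^c)}-\sqrt{U(A^c)}\Big|\le C\sqrt s\,\rho. \tag{3.1}$$

The constant depends neither on the dimension nor on the number or contents of the populations. In particular, for every data set,
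$$|\hat G(A)-\tilde G(A)|\le C\Big(\frac mn\sqrt{s\,\tilde G(A^c)}+\frac{s\,m^2}{n^2}\Big).$$
Combining (3.1) with the birthday bound also gives
$$|\hat G(A)-\tilde G(A)|\le C\,\frac mn\,(m\wedge\sqrt s). \tag{3.2}$$

For curved boundaries we obtain a bound that is linear in $s$.

**Theorem 3.2** *Fix a semialgebraic set $\mathcal B\subset\mathbb R^r\times\mathbb R^{r'}$. Let $A$ be a Boolean combination of $s$ sets $\{x:(L_ix,t_i)\in\mathcal B\}$, where the maps $L_i:\mathbb R^d\to\mathbb R^r$ are linear and $t_i\in\mathbb R^{r'}$. Then, in the setting of Section 2.3,*
$$|V(A)-U(A)|\le C_{\mathcal B}\,s\,\rho,$$
*where $C_{\mathcal B}$ depends only on $\mathcal B$.*

Corollary 4.1 shows that neither power of $s$ can be lowered.

### 3.2 Performances of $\hat G$

**Theorem 3.3** *Let $1\le m\le n$ and $d\ge1$.*

**Rates of convergence.** *With suprema over all laws $F$ on $\mathbb R^d$ and infima over all estimators $H_n$, the risks have the following orders, up to absolute constants.*

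| Loss | $\inf_{H_n}\sup_F\mathbb E\Vert H_n-G\Vert$ | $\sup_F\mathbb E\Vert\hat G-G\Vert$ |
|---|---|---|
| (i) $\Vert\cdot\Vert_K$ | $1\wedge\sqrt{dm/n}$ | $1\wedge\sqrt{dm/n}$ |
| (ii) $\Vert\cdot\Vert_{\max}$ | $\sqrt{m/n}$ | $1\wedge\big(\sqrt{m/n}+\frac mn(m\wedge\sqrt d)\big)$ |

**Small exceedance probabilities.** *For every $F$ and every fixed polyhedron $A$ with $s$ faces,*
$$\mathbb E\Big(\sqrt{\hat G(A^c)}-\sqrt{G(A^c)}\Big)^2\le C\Big(\frac mn+\frac{s\,m^2}{n^2}\Big). \tag{3.3}$$

In (i), the plug-in is rate optimal for every $m$, $n$ and $d$. In (ii), it is uniformly consistent if and only if $m(m\wedge\sqrt d)/n\to0$, whereas $\tilde G$ only needs $m/n\to0$. By (3.3), the ratio $\hat G(A^c)/G(A^c)$ tends to 1 in probability whenever $G(A^c)\gg m/n+sm^2/n^2$.

### 3.3 Performances of $\hat g_h$

**Proposition 3.1** *Let $\hat\Sigma$ be the covariance matrix of $F_n$. For every data set, $1\le m\le n$ and $h>0$,*
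$$\|\hat g_h-\tilde g_h\|_1\le12\,\frac mn\,\log\det\big(\mathrm{Id}+m\hat\Sigma/h^2\big).$$

Thus any $\mathbb L_1$-risk bound for one Gaussian kernel estimator passes to the other, at a cost that is logarithmic in the bandwidth. We do not claim that this logarithm is optimal.

## 4 Applications

### 4.1 The $m$ out of $n$ bootstrap in high dimension

For a resample $X_1^*,\dots,X_m^*$ from a data set of $n$ points in $\mathbb R^d$, define, with $0/0=0$,
$$Z_1=\max_{j\le d}\sum_{i=1}^mX^*_{ij},\qquad Z_2=\max_{j\le d}\frac{\sum_iX^*_{ij}}{\big(\sum_i(X^*_{ij})^2\big)^{1/2}}.$$
Let $\mathcal D(Z)$ be the supremum, over all data sets, of the Kolmogorov distance between the laws of $Z$ under resampling with and without replacement.

**Corollary 4.1** *For $2\le m\le n$ and $d\ge1$,*
$$\mathcal D(Z_1)\asymp1\wedge\frac{m(m\wedge\sqrt d)}n,\qquad \mathcal D(Z_2)\asymp1\wedge\frac{m(m\wedge d)}n.$$

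These are exact conditions for the bootstrap and subsampling to agree uniformly over data sets. The bound for $Z_1$ allows any centring and scaling of the coordinates computed from the full sample. Normalizing within each resample replaces $\sqrt d$ by $d$.

### 4.2 Individual and collective risk models

Suppose that policy $j$ produces a claim with probability $p_j\in(0,1]$, and that the claim has an arbitrary law $H_j$ on $\mathbb R^d$. The individual model and its compound Poisson approximation are
$$P_{\rm ind}=\mathop{\bigstar}_{j=1}^J\big((1-p_j)\delta_0+p_jH_j\big),\qquad P_{\rm col}=\exp_\star\Big(\sum_{j=1}^Jp_j(H_j-\delta_0)\Big).$$

**Corollary 4.2** *Let $p=\max_jp_j$. Every polyhedron $A$ with $s$ faces satisfies*
$$\Big|\sqrt{P_{\rm ind}(A^c)}-\sqrt{P_{\rm col}(A^c)}\Big|\le C\sqrt s\,p.$$
*For every $s$ and $p$, the left side is at least $c(1\wedge\sqrt s\,p)$ for some model and some orthant of $\mathbb R^s$. The smallest $c(d)$ such that $\|P_{\rm ind}-P_{\rm col}\|_K\le c(d)\,p$ for all models on $\mathbb R^d$ satisfies $c(d)\asymp\sqrt d$.*

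## Conclusion and perspectives

For events defined by $s$ linear constraints, reusing observations costs at most a constant times $\sqrt s\,m/n$, whatever the law of the summands. For fixed $s$, the plug-in convolution therefore remains valid throughout the range $m=o(n)$, far beyond the birthday threshold. Two questions are left open:

- the numerical value of the best constant in (3.1), for which our proof gives a large bound;
- the exact dependence on the bandwidth in Proposition 3.1.

## 5 Proofs

The plan is to cut a sample drawn without replacement into two halves. The halves satisfy a hypercontractive inequality (Lemmas 5.1 and 5.2). This allows us to make them independent at a small cost (Proposition 5.1). We then cut each half again, and the costs form a geometric series.

### 5.1 Intermediary results

Let $(X,Y)$ take values in a finite set $\Omega=\mathcal X\times\mathcal Y$, with law $\nu$ and marginals $\nu_X,\nu_Y$. For a probability $P\ll\nu$, denote the relative entropies by
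$$D=D(P\|\nu),\qquad D_X=D(P_X\|\nu_X),\qquad D_Y=D(P_Y\|\nu_Y).$$
For $0\le\varepsilon\le1$, we say that the pair *satisfies $\mathcal H(\varepsilon)$* if
$$(1-\varepsilon)(D_X+D_Y)\le D\quad\text{for all }P\ll\nu.$$
This property weakens as $\varepsilon$ increases. Independent pairs satisfy $\mathcal H(0)$.

**Lemma 5.1** *Draw $X_1,\dots,X_a,Y_1,\dots,Y_b$ uniformly without replacement from $\{1,\dots,n\}$. Then $X=(X_i)$ and $Y=(Y_j)$ satisfy $\mathcal H((a+b)/(n+1))$.*

**Proof of Lemma 5.1.** *One draw on each side.* Let $\psi(x)=x\log x-x+1$. We claim that
$$(x-1)(y-1)\ge-\psi(x)-\psi(y),\qquad x,y\ge0. \tag{5.1}$$
By symmetry only the case $y<1<x$ needs proof. With $\lambda=1-y$, Young's inequality gives $\lambda(x-1)\le\psi(x)+e^\lambda-1-\lambda$. Moreover,
$$e^\lambda-1-\lambda\le\sum_{k\ge2}\frac{\lambda^k}{k(k-1)}=\psi(y).$$

Let $\xi,\eta$ take values in a set of $N$ points, with $\xi\ne\eta$ almost surely. Let $p,r$ be their laws, $D_p,D_r$ their relative entropies with respect to the uniform law, and $z=\sum_xp_xr_x$. Averaging (5.1) at $(Np_x,Nr_x)$ gives $Nz-1\ge-D_p-D_r$. Data processing for the event $\{\xi\ne\eta\}$, followed by the tangent inequality at $z=1/N$, bounds the mutual information:
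$$I(\xi;\eta)\ge-\log(1-z)\ge\log\frac N{N-1}-\frac{D_p+D_r}{N-1}. \tag{5.2}$$

*General case.* All information quantities are computed under $P$. With $(n)_a=n!/(n-a)!$, we have
$$D_X+D_Y-D=\log\frac{(n)_a(n)_b}{(n)_{a+b}}-I(X;Y),\qquad I(X;Y)=\sum_{i,j}I(X_i;Y_j\mid X_{<i},Y_{<j}).$$
Given $(X_{<i},Y_{<j})$, the labels $X_i$ and $Y_j$ are distinct and lie among the $N_{ij}=n-i-j+2$ unused ones. Let $\alpha_{ij}$ and $\beta_{ij}$ be the expected relative entropies of their conditional laws with respect to the uniform law on these labels.

For fixed $j$, apply the chain rule to $D$, revealing first $Y_{<j}$ and then $X$. This gives $\sum_i\alpha_{ij}\le D$. Likewise $\sum_j\beta_{ij}\le D$ for fixed $i$. Finally,
$$\prod_{i,j}\frac{N_{ij}}{N_{ij}-1}=\frac{(n)_a(n)_b}{(n)_{a+b}},\qquad N_{ij}-1\ge n+1-a-b.$$
Summing (5.2) over $i,j$ therefore yields
$$D_X+D_Y-D\le\frac{a+b}{n+1-a-b}\,D,$$
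which is the assertion. □

A *product function* on $\Omega$ is a function $k(x,y)=a(x)b(y)$ with $a,b\ge0$. For $\varepsilon<1$ and a product probability $\mu$, put
$$q=\frac1{1-\varepsilon},\qquad\|k\|_\mu=\Big(\int k^q\,d\mu\Big)^{1/q}.$$
The next lemma is the standard tensorization and duality argument (see Carlen and Cordero-Erausquin, 2009, for the duality).

**Lemma 5.2** *(a) If independent pairs $(X^i,Y^i)$ satisfy $\mathcal H(\varepsilon)$, so does $((X^i)_i,(Y^i)_i)$.*

*(b) If $\mathcal H(\varepsilon)$ holds with $\varepsilon<1$ and $\mu=\nu_X\otimes\nu_Y$, then $\int k\,d\nu\le\|k\|_\mu$ for every product function $k$.*

**Proof of Lemma 5.2.** (a) Expand $D$ by the chain rule, and apply $\mathcal H(\varepsilon)$ to the law of $(X^i,Y^i)$ given $(X^{<i},Y^{<i})$. By convexity, the expected relative entropy of $X^i$ can only decrease when $Y^{<i}$ is removed from the conditioning. The resulting terms sum to $D_X$. The terms for $Y^i$ are treated in the same way.

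(b) By continuity assume $a,b>0$, and take $P$ proportional to $ab\,\nu$. Then
$$\log\int ab\,d\nu=\int\log(ab)\,dP-D\le\frac1q\Big(\int\log a^q\,dP_X-D_X\Big)+\frac1q\Big(\int\log b^q\,dP_Y-D_Y\Big).$$
By the Gibbs variational inequality, the right side is at most $\log\|k\|_\mu$. □

A *cover* of $E\subset\Omega$ is a finite family of product functions whose sum is at least $\mathbf 1_E$. Its *$\mu$-cost* is the sum of their norms $\|k\|_\mu$. Let $\kappa_\mu(E)$ be the infimum of these costs, so that $\kappa_\mu(E)\ge\mu(E)$. In the situation of Lemma 5.2(b), we also have $\kappa_\mu(E)\ge\nu(E)$.

If $\|k\|_\mu>0$, then $\mu_k=k^q\mu/\|k\|_\mu^q$ is again a product probability, and
$$\|kk'\|_\mu=\|k\|_\mu\,\|k'\|_{\mu_k}. \tag{5.3}$$
This identity allows covers to be built in stages.

A *threshold set* is a set $\{(x,y):u(x)>v(y)\}$ with $u,v$ real valued. Since $\Omega$ is finite, replacing $>$ by $\ge$ gives the same class of sets. In particular the class is closed under complements.

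**Lemma 5.3** *Let $\mu$ be a product probability and $E$ a threshold set with $\pi=\mu(E)\in(0,1)$. There is an event $B$, depending on $x$ alone or on $y$ alone, such that*
$$\mu(B)\le\sqrt{2\pi(1-\pi)},\qquad|\mu(B\mid E)-\mu(B\mid E^c)|\ge1/12.$$

**Proof of Lemma 5.3.** Passing to the complement, assume $\pi\le1/2$. Let $\theta$ be the largest number with $\mu(u\ge\theta)\ge\sqrt\pi$. Set $B_1=\{u>\theta\}$ and $B_2=\{v<\theta\}$. Then $\mu(B_1)\le\sqrt\pi$ by maximality. Also $\mu(B_2)\le\sqrt\pi$, because $\mu(u\ge\theta)\mu(B_2)\le\pi$.

The function $w=\mathbf 1_{B_1}+\mathbf 1_{B_2}$ is at least 1 on $E$ and at most 1 on $E^c$. It vanishes on a subset of $E^c$ of measure at least $(1-\sqrt\pi)^2$. Hence
$$\mathbb E_\mu(w\mid E)-\mathbb E_\mu(w\mid E^c)\ge\frac{(1-\sqrt\pi)^2}{1-\pi}\ge3-2\sqrt2>\frac16.$$
One of $B_1,B_2$ is therefore suitable. □

The next lemma is the source of the square root.

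**Lemma 5.4** *There are absolute constants $\varepsilon_0\in(0,1/2]$ and $C_0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\mu$ be any product probability, and let $E$ be a threshold set with $\pi=\mu(E)$. Then $E$ and $E^c$ have covers of $\mu$-costs at most*
$$\pi+C_0\varepsilon\sqrt\pi\qquad\text{and}\qquad1-\pi+C_0\varepsilon\sqrt\pi.$$

**Proof of Lemma 5.4.** Fix $E$ and let $\mu$ vary over the product probabilities on $\Omega$. Put
$$\Delta(\mu)=\kappa_\mu(E)+\kappa_\mu(E^c)-1,\qquad\Psi(\mu)=\sqrt{\mu(E)\mu(E^c)}.$$
Cover the more probable of $E,E^c$ by the constant 1, and the other by the indicators of its points. These covers prove the lemma when $\pi\in\{0,1\}$. Since $q\le2$, they also give $\Delta\le\sqrt2\,|\Omega|\,\Psi$. So there is a smallest finite $\Lambda\ge0$ such that $\Delta(\mu)\le\Lambda\Psi(\mu)$ for all product probabilities $\mu$.

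Suppose $\Psi(\mu)>0$. Take $B$ from Lemma 5.3 and set $k_\pm=\frac12\pm\frac14\mathbf 1_B$. These are product functions with sum 1, so (5.3) gives
$$1+\Delta(\mu)\le\sum_\pm\|k_\pm\|_\mu\big(1+\Lambda\Psi(\mu_{k_\pm})\big). \tag{5.4}$$

*Upper bound for the sum of norms.* We have $z^{1/q}\le1+(z-1)/q$. By convexity in $q\in[1,2]$, we also have $(3/2)^q+(1/2)^q-2\le(q-1)/2$. Therefore
$$\sum_\pm\|k_\pm\|_\mu\le1+\frac{\mu(B)}{2q}\big((3/2)^q+(1/2)^q-2\big)\le1+\frac{\varepsilon\mu(B)}4\le1+\frac\varepsilon2\Psi(\mu).$$

*Contraction of $\Psi$.* Let $\alpha_\pm$ and $\beta_\pm$ be the conditional means of $k_\pm$ on $E$ and on $E^c$. They form two probability vectors with $|\alpha_+-\beta_+|\ge1/48$. The usual inequality between Hellinger affinity and total variation gives
$$\sum_\pm\sqrt{\alpha_\pm\beta_\pm}\le\gamma:=\sqrt{1-48^{-2}}.$$
Since $1/4\le k_\pm\le1$,
$$\sum_\pm\|k_\pm\|_\mu\Psi(\mu_{k_\pm})=\sum_\pm\|k_\pm\|_\mu^{1-q}\Big(\int_Ek_\pm^q\,d\mu\int_{E^c}k_\pm^q\,d\mu\Big)^{1/2}\le4^{q-1}\gamma\,\Psi(\mu).$$

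Choose $\varepsilon_0$ so that $4^{q-1}\gamma\le(1+\gamma)/2$ whenever $\varepsilon\le\varepsilon_0$. Then (5.4) and the minimality of $\Lambda$ give
$$\Lambda\le\frac\varepsilon2+\frac{1+\gamma}2\,\Lambda,\qquad\text{that is,}\qquad\Lambda\le\frac\varepsilon{1-\gamma}.$$
The two nonnegative numbers $\kappa_\mu(E)-\pi$ and $\kappa_\mu(E^c)-(1-\pi)$ have sum $\Delta(\mu)\le\Lambda\sqrt\pi$. The choice $C_0=2/(1-\gamma)$ leaves room to pass from infima to actual covers. □

**Proposition 5.1** *Suppose that $\mathcal H(\varepsilon)$ holds with $\varepsilon>0$, and let $\mu=\nu_X\otimes\nu_Y$. If $E$ is a union of $s$ threshold sets $E_1,\dots,E_s$, then*
$$\big|\sqrt{\nu(E)}-\sqrt{\mu(E)}\big|\le C\varepsilon\sqrt s.$$

**Proof of Proposition 5.1.** We may assume $\varepsilon\le\varepsilon_0$ and $C_0\varepsilon\sqrt s\le1$, as the claim is otherwise trivial. Restrict $\Omega$ to the support of $\mu$. Functions of norm zero then vanish and are discarded.

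We construct covers $\mathcal K_j$ of $E_1^c\cap\dots\cap E_j^c$, with costs $L_j$, starting from $\mathcal K_0=\{1\}$. For each $k\in\mathcal K_{j-1}$, apply Lemma 5.4 to $\mu_k$ and $E_j$, and multiply both covers by $k$. Collecting these functions over $k$ gives $\mathcal K_j$. It also gives a cover of $E_1^c\cap\dots\cap E_{j-1}^c\cap E_j$, whose cost we call $L_j'$. Put
$$w_j=\sum_{k\in\mathcal K_{j-1}}\|k\|_\mu\,\mu_k(E_j),\qquad W=\sum_{j=1}^sw_j.$$
By (5.3) and the Cauchy–Schwarz inequality,
$$L_j\le L_{j-1}-w_j+C_0\varepsilon\sqrt{L_{j-1}w_j},\qquad L_j'\le w_j+C_0\varepsilon\sqrt{L_{j-1}w_j}.$$
Maximizing over $w_j$ gives $L_j\le(1+C_0^2\varepsilon^2/4)L_{j-1}$. Hence $L_j\le e^{1/4}<4$ for all $j\le s$. Since $\sum_j\sqrt{w_j}\le\sqrt{sW}$, summing over $j$ yields
$$\kappa_\mu(E^c)\le1-W+2C_0\varepsilon\sqrt{sW},\qquad\kappa_\mu(E)\le W+2C_0\varepsilon\sqrt{sW}.$$

Both $\lambda=\nu$ and $\lambda=\mu$ are dominated by $\kappa_\mu$. Both therefore satisfy $|\lambda(E)-W|\le2C_0\varepsilon\sqrt{sW}$, and so $|\sqrt{\lambda(E)}-\sqrt W|\le2C_0\varepsilon\sqrt s$. The triangle inequality concludes the proof. □

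The lower bounds use the following count of repetitions.

**Lemma 5.5** *Let $2\le m\le n$ and $\rho=m/n$. Let $M_i$ be the multiplicity of label $i$ in $m$ uniform draws with replacement from $\{1,\dots,n\}$. Put $T=\#\{i:M_i\ge2\}$ and $R=m-\#\{i:M_i\ge1\}$. Then $T\le R$ and, for $0\le z\le1$,*
$$\frac{m\rho}{4e}\le\mathbb ET\le\mathbb ER\le\frac{m\rho}2,\qquad\mathbb E(1-z)^T\le e^{-zm\rho/(4e)}.$$

**Proof of Lemma 5.5.** The number $R=\sum_i(M_i-1)_+$ is at least $T$ and at most the number of pairs of equal draws. Also,
$$\mathbb ET\ge n\binom m2n^{-2}(1-1/n)^{m-2}\ge\frac{m^2}{4en}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_if(M_i)\le\prod_i\mathbb Ef(M_i)$ for nonnegative nonincreasing $f$. Taking $f(x)=1-z\mathbf 1_{\{x\ge2\}}$ gives $\mathbb E(1-z)^T\le e^{-z\mathbb ET}$. □

### 5.2 Proof of the main results

#### 5.2.1 Proof of Theorem 3.1

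*Reduction to finite supports.* Replace each $Q_{j,i}$ by the empirical measure of an independent sample from it. The numbers $U(A)$ and $V(A)$ become finite averages of multisample V-statistics with bounded kernels. These converge in probability to the original values as the sample sizes grow. It is thus enough to treat finitely supported $Q_{j,i}$.

Give each draw from population $j$ its own independent array $(\xi_i)_{i\le n_j}$ with $\xi_i\sim Q_{j,i}$. The draw contributes the entry indexed by its label.

*Interpolation.* At level 0, the $m_j$ draws from population $j$ form one block. To pass to the next level, cut every block of size $b\ge2$ into two parts of sizes $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$. At each level, labels are drawn without replacement within blocks and independently across blocks.

Let $U_\ell$ be the law of the sum at level $\ell$. Then $U_0=U$, and $U_\ell=V$ for large $\ell$. Since $\lceil b/2\rceil\le2b/3$ for $b\ge2$, a block of population $j$ at level $\ell$ is either a singleton or has size at most $(2/3)^\ell m_j$.

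At level $\ell$, let $X$ collect the labels and arrays of all first parts and all singletons. Let $Y$ collect those of all second parts. By Lemmas 5.1 and 5.2(a), this pair satisfies $\mathcal H(\varepsilon_\ell)$, where
$$\varepsilon_\ell=(2/3)^\ell\rho,\qquad\sum_{\ell\ge0}\varepsilon_\ell=3\rho. \tag{5.5}$$
The sum can be written $S_X+S_Y$, with $S_X$ a function of $X$ and $S_Y$ a function of $Y$. Its law is $U_\ell$ under $\nu$ and $U_{\ell+1}$ under $\nu_X\otimes\nu_Y$.

*Conclusion.* The event that $S_X+S_Y$ lies outside a given half-space is a threshold set. Proposition 5.1 gives
$$\Big|\sqrt{U_\ell(A^c)}-\sqrt{U_{\ell+1}(A^c)}\Big|\le C\varepsilon_\ell\sqrt s.$$
Summing over $\ell$ proves (3.1). □

#### 5.2.2 Proof of Theorem 3.2

We use a theorem of Alon et al. (2005), in the weighted form of Chernikov and Starchenko (2018, Theorem 1.9). For every semialgebraic relation $\mathcal R\subset\mathbb R^a\times\mathbb R^b$ there is $\delta>0$ with the following property. For any finitely supported probabilities on $\mathbb R^a$ and $\mathbb R^b$, there are two sets, each of measure at least $\delta$, whose product lies inside $\mathcal R$ or is disjoint from it.

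Apply this to the relation $(u+v,t)\in\mathcal B$ between $u$ and $(v,t)$. Then $\delta$ depends only on $\mathcal B$.

Keep the reduction and the interpolation of Section 5.2.1. We may assume $s\rho\le\delta^2/7$. Fix a level, write $\varepsilon=\varepsilon_\ell$, and let $E_i=\{(L_i(S_X+S_Y),t_i)\in\mathcal B\}$. Let $\Lambda<\infty$ be the supremum of $\kappa_\mu(E_i)+\kappa_\mu(E_i^c)-1$ over all product probabilities $\mu$.

For each such $\mu$, the quoted theorem partitions $\Omega$ into four rectangles. One of them has measure at least $\delta^2$ and lies inside $E_i$ or inside $E_i^c$. The norms of the four indicators have sum at most $4^\varepsilon\le1+3\varepsilon$. Applying (5.3) on the other three rectangles gives
$$\Lambda\le3\varepsilon+(1+3\varepsilon-\delta^2)\Lambda,\qquad\text{so}\qquad\Lambda\le6\varepsilon/\delta^2.$$

Now multiply covers successively for $i=1,\dots,s$, using (5.3). We obtain covers of all atoms of the algebra generated by the $E_i$, with total cost at most $(1+7\varepsilon/\delta^2)^s$. For $E=\{S_X+S_Y\in A\}$ and $\mu=\nu_X\otimes\nu_Y$, this number bounds both $\nu(E)+\mu(E^c)$ and $\mu(E)+\nu(E^c)$. Thus
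$$|U_\ell(A)-U_{\ell+1}(A)|\le14s\varepsilon_\ell/\delta^2,$$
and (5.5) concludes the proof. □

#### 5.2.3 Proof of Theorem 3.3

**Upper bounds.** Let $k=\lfloor n/m\rfloor\ge n/(2m)$, and let $G_k$ be the empirical measure of the sums of $k$ disjoint groups of $m$ observations. These sums are i.i.d. with law $G$. The estimator $\tilde G$ is the average of $G_k$ over all permutations of the sample.

For a class of VC dimension $v\ge1$, the expected uniform deviation of $G_k$ from $G$ is at most $C\sqrt{v/k}$ (Vershynin, 2018, Theorem 8.3.23). The classes defining our two losses have dimensions $d$ and 1. By convexity,
$$\mathbb E\|\tilde G-G\|_K\le C\sqrt{dm/n},\qquad\mathbb E\|\tilde G-G\|_{\max}\le C\sqrt{m/n}.$$
Together with (3.2) for $s=d$, this gives all the upper bounds in the table.

If $p=G(A^c)>0$, convexity also gives
$$\mathbb E\Big(\sqrt{\tilde G(A^c)}-\sqrt p\Big)^2\le\frac{\operatorname{Var}\tilde G(A^c)}p\le\frac1k.$$
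If $p=0$, the left side is zero. Now (3.3) follows from (3.1).

**Minimax lower bounds.** Let $\tau=1\wedge\sqrt{dm/n}$. For $\omega\in\{0,1\}^d$, let $F_\omega$ give mass $(1+\tau\omega_j)/(4md)$ to $e_j$ and the remaining mass to 0. Put $G_\omega=F_\omega^{\star m}$.

For $\mathcal J\subset\{1,\dots,d\}$, consider the orthant with $t_j=0$ on $\mathcal J$ and $t_j=m$ elsewhere. Its $G_\omega$-measure is $(1-\sum_{j\in\mathcal J}F_\omega\{e_j\})^m$. On $[0,1/(2m)]$, the derivative of $(1-x)^m$ has modulus at least $m/2$. Taking for $\mathcal J$ the larger of $\{j:\omega_j>\omega_j'\}$ and $\{j:\omega_j<\omega_j'\}$, we get
$$\|G_\omega-G_{\omega'}\|_K\ge\frac\tau{16d}\sum_j|\omega_j-\omega_j'|.$$

For neighbouring $\omega,\omega'$,
$$\chi^2(F_\omega,F_{\omega'})\le\Big(\frac\tau{4md}\Big)^2(4md+2)\le\frac1{2n}.$$
By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has maximal expected Hamming loss at least $d/4$. Projecting $H_n$ on the nearest $G_\omega$ shows that its maximal risk is at least $\tau/128$. This proves (i).

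The minimax lower bound in (ii) follows from the case $d=1$, by giving all coordinates the same value.

**Bias of the plug-in.** Let $A_t=\{x:\max_jx_j\le t\}$, $\rho=m/n$ and $\beta=\sup_F\|\mathbb E\hat G-G\|_{\max}$. To complete (ii), it remains to prove that
$$\beta\ge c\big(1\wedge\rho(m\wedge\sqrt d)\big)\qquad\text{for }m\ge2. \tag{5.6}$$
In the notation of Lemma 5.5, $\mathbb E\hat G$ is the law of $\sum_iM_iX_i$, with $(M_i)$ independent of the sample.

First take $F=(1-1/m)\delta_0+m^{-1}\delta_{e_1}$. Then $G(A_0)=(1-1/m)^m\ge1/4$, and
$$\mathbb E\hat G(A_0)=\mathbb E(1-1/m)^{m-R}\ge G(A_0)(1+\mathbb ER/m).$$
Hence $\beta\ge\rho/(16e)$.

Next let $r=m\wedge\lfloor\sqrt d\rfloor$. Let $F$ give mass $1/(mr)$ to each of $e_1,\dots,e_{r^2}$ and mass $1-r/m$ to 0. Two observations are equal and nonzero with probability $m^{-2}$. The numbers $a_\ell=F^{\star\ell}(A_1)$ therefore satisfy
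$$a_m\ge1/2,\qquad a_{\ell-1}-a_\ell\le1/m\quad(1\le\ell\le m).$$
The sum $\sum_iM_iX_i$ lies in $A_1$ exactly when the $T$ repeated observations are zero and the $m-R-T$ observations drawn once have their sum in $A_1$. By Lemma 5.5,
$$\mathbb E\hat G(A_1)=\mathbb E\big[(1-r/m)^Ta_{m-R-T}\big]\le a_me^{-r\rho/(4e)}+\rho.$$
Thus $\beta+\rho\ge\frac12(1-e^{-r\rho/(4e)})$. Since $\rho\le16e\beta$, this proves (5.6). □

#### 5.2.4 Proof of Proposition 3.1

Fix a level $\ell$ in Section 5.2.1, with $J=1$ and $Q_{1,i}=\delta_{X_i}$. Let $\zeta,\zeta'$ be independent of each other and of $(X,Y)$, with density $\varphi=\varphi_{h/\sqrt2}$. Let $f_1$ and $f_0$ be the densities of $(S_X+\zeta,S_Y+\zeta')$ under $\nu$ and under $\nu_X\otimes\nu_Y$.

For fixed $(z,z')$, put $a=\varphi(z-S_X)$ and $b=\varphi(z'-S_Y)$. Let $P$ be the posterior law, proportional to $ab\,\nu$. Then $\log f_1=\int\log(ab)\,dP-D$, while the Gibbs inequality gives $\log f_0\ge\int\log(ab)\,dP-D_X-D_Y$. Since $D_X,D_Y\le D$, property $\mathcal H(\varepsilon_\ell)$ gives
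$$f_1-f_0\le f_1\log(f_1/f_0)\le f_1(D_X+D_Y-D)\le2\varepsilon_\ell f_1D.$$
Integrating the positive part yields $\|f_1-f_0\|_1\le4\varepsilon_\ell I$, where $I$ is the mutual information between $(X,Y)$ and $(S_X+\zeta,S_Y+\zeta')$ under $\nu$.

The sum of $i$ draws without replacement has covariance at most $i\hat\Sigma$. Hence the covariances of $S_X$ and $S_Y$ satisfy $\Sigma_X+\Sigma_Y\preceq m\hat\Sigma$. Subadditivity of entropy, the Gaussian maximum entropy bound and concavity of $\log\det$ give
$$I\le\tfrac12\log\det\Big(\mathrm{Id}+\frac{2\Sigma_X}{h^2}\Big)+\tfrac12\log\det\Big(\mathrm{Id}+\frac{2\Sigma_Y}{h^2}\Big)\le\log\det\Big(\mathrm{Id}+\frac{m\hat\Sigma}{h^2}\Big).$$
Finally, $\|(U_\ell-U_{\ell+1})\star\varphi_h\|_1\le\|f_1-f_0\|_1$. Sum over $\ell$ using (5.5). □

#### 5.2.5 Proof of Corollary 4.1

For $Z_1$, the upper bound is (3.2). The lower bound follows from (5.6), because $\mathbb E\tilde G=G$.

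For $Z_2$, replace each observation by $(X_{ij},X_{ij}^2)_{j\le d}$. The event $\{Z_2\le t\}$ is then an intersection of $d$ conditions from one fixed semialgebraic family in the plane. Theorem 3.2 and the birthday bound give the upper bound.

For the lower bound, take $X_{ij}=K^{\sigma_j(i)}$, where the $\sigma_j$ are permutations of $\{1,\dots,n\}$. Let $i(j)$ be the drawn label that maximizes $\sigma_j$. As $K\to\infty$, the $j$-th ratio in $Z_2$ tends to $\sqrt{M_{i(j)}}$. So for large $K$, the event $\{Z_2\le6/5\}$ occurs exactly when $M_{i(j)}=1$ for all $j$.

Without replacement, this event has probability 1. With replacement, average its probability over independent uniform permutations $\sigma_j$. Given the draws, the $i(j)$ are independent and uniform among the distinct drawn labels. By Lemma 5.5, the average is at most
$$\mathbb E(1-T/m)^d\le\mathbb Ee^{-dT/m}\le\exp\Big(-\frac{(1-e^{-d/m})m\rho}{4e}\Big)\le\exp\Big(-\frac{\rho(m\wedge d)}{8e}\Big).$$
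Some choice of the $\sigma_j$ gives a probability no larger than this. □

#### 5.2.6 Proof of Corollary 4.2

Apply Theorem 3.1 with $n_j=n$, $m_j=\lceil np_j\rceil$, $Q_{j,1}=H_j$ and $Q_{j,i}=\delta_0$ for $i\ge2$. The number of draws of label 1 is Bernoulli$(m_j/n)$ without replacement and binomial$(m_j,1/n)$ with replacement. As $n\to\infty$, we have $U\to P_{\rm ind}$ and $V\to P_{\rm col}$ in total variation, and $\rho\to p$. This proves the inequality, and hence $c(d)\le C\sqrt d$.

Conversely, take $J=d=s$, $p_j=p$, $H_j=\delta_{e_j}$ and $A=(-\infty,1]^s$. Then $P_{\rm ind}(A^c)=0$, while
$$P_{\rm col}(A^c)=1-\big((1+p)e^{-p}\big)^s\ge1-e^{-sp^2/6}.$$
This is the stated lower bound. The choice $p=d^{-1/2}$ gives $c(d)\ge(1-e^{-1/6})\sqrt d$. □

## References

- Alon, N., Pach, J., Pinchasi, R., Radoičić, R. and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111, 310–326.
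- Babai, L., Frankl, P. and Simon, J. (1986). Complexity classes in communication complexity theory. *Proc. FOCS*, 337–347.
- Bickel, P.J., Götze, F. and van Zwet, W.R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica*, 7, 1–31.
- Bottesch, R., Gavinsky, D. and Klauck, H. (2015). Correlation in hard distributions in communication complexity. *Proc. APPROX/RANDOM*.
- Braverman, M., Garg, A., Pankratov, D. and Weinstein, O. (2013). From information to exact communication. *Proc. STOC*.
- Braverman, M. and Moitra, A. (2013). An information complexity approach to extended formulations. *Proc. STOC*.
- Carlen, E.A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19, 373–405.
- Chernikov, A. and Starchenko, S. (2018). Regularity lemma for distal structures. *J. Eur. Math. Soc.*, 20, 2437–2466. arXiv:1507.01482.
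- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45, 2309–2352.
- Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. Preprint hal-00798766v1.
- del Barrio, E., Janssen, A. and Matrán, C. (2009). On the low intensity bootstrap for triangular arrays of independent identically distributed random variables. *TEST*, 18, 283–301.
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*, 8, 745–764.
- Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *Proc. EUROCRYPT*.
- Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.
- Götze, F. and Zaitsev, A.Yu. (2018). Estimates for the closeness of convolutions of probability distributions on convex polyhedra. *Zap. Nauchn. Semin. POMI*, 474, 108–117.
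- Götze, F. and Zaitsev, A.Yu. (2021). Convergence to infinite dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.
- Han, Y. and Niles-Weed, J. (2026). Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.
- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11, 286–295.
- Le Cam, L. (1965). On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, Springer, 179–202.
- Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 22, 2031–2050.
- Razborov, A.A. (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106, 385–390.
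- Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.
- Shahaf, I., Ordentlich, O. and Segev, G. (2020). An information-theoretic proof of the streaming switching lemma for symmetric encryption. *Proc. ISIT*.
- Stam, A.J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica*, 32, 81–91.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zaitsev, A.Yu. (1983). On the accuracy of approximation of distributions of sums of independent random variables, which are nonzero with a small probability, by means of accompanying laws. *Theory Probab. Appl.*, 28, 657–669.
- Zaitsev, A.Yu. (1989). Multivariate version of the second Kolmogorov's uniform limit theorem. *Theory Probab. Appl.*, 34, 108–128.
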